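# Surrogate Cost Minimization without Separability

Claude

*Autonomous unpublished manuscript*

## Abstract

Hantler proved that a pointwise gap condition on a set $\mathcal S$ of surrogate costs forces minimizing sequences to make correct decisions in probability, provided that $\mathcal S$ is a separable subset of a topological vector space. We determine how far separability can be removed. It is unnecessary in normed spaces and in reflexive Fréchet spaces. When the objects form a standard Borel space, it is unnecessary in every metrizable space. The two natural further extensions, to metrizable spaces with arbitrary objects and to arbitrary spaces with standard Borel objects, are each independent of ZFC. With no restriction on either space the assertion is false.

## 1 Introduction

This paper asks when a surrogate cost that is adequate for each object separately is adequate for a whole population of objects. We first explain the question and the answer. Section 2 fixes the setting, section 3 contains the theorems and their proofs, and sections 4 to 6 treat classification and regression.

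Let $\Omega$ be a probability space of objects, and let $\pi(\omega)$ be the conditional law of the label of $\omega$. A surrogate cost is a function $s$ of the label, taken from a set $\mathcal S$ in a topological vector space $\mathcal X$. Its mean at $\omega$ is $\langle s,\pi(\omega)\rangle$. Each $s$ encodes a decision, and $\mathcal D$ denotes the set of pairs $(s,\mu)$ for which that decision is wrong under the law $\mu$. The gap condition, also called calibration, says that for each fixed $\mu$ the wrong choices of $s$ have mean cost bounded away from the optimum. One would like to conclude that $P[(f_j,\pi)\in\mathcal D]\to0$ whenever $f_j:\Omega\to\mathcal S$ is a minimizing sequence for $E[\langle f,\pi\rangle]$.

Zhang [17] proved this for finitely many classes, and Tewari and Bartlett [15] showed that calibration is then also necessary. Hantler [8, Theorem 1] proved it for every separable $\mathcal S$, when $\mathcal D$ has open sections. He deduced it for all subsets of a separable metrizable $\mathcal X$ [8, Theorem 2]. The table shows what we prove when separability is dropped and $\mathcal S\subset\mathcal X$ is arbitrary.

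| The space $\mathcal X$ | $\Omega$ standard Borel | $\Omega$ arbitrary |
|---|---|---|
| normed, or metrizable with barrelled strong dual | true | true |
| metrizable | true | independent of ZFC |
| arbitrary | independent of ZFC | false |

The positive results contain both of Hantler's theorems and do not need open sections. The counterexamples satisfy all of his hypotheses except separability. No large cardinals are involved.

The general theory of calibration is due to Steinwart [13], whose framework already does without open sections. His comparison theorems assume that measurable near-minimizers exist, and he verifies this by measurable selection for Polish spaces of actions. The issue is the interchange of infimum and integral, which Bùi and Combettes [5] treat for Souslin spaces. Polish and Souslin spaces are separable. In nonseparable spaces, Ruf [12] obtains an interchange rule with an essential infimum, whereas calibration concerns the pointwise infimum. Garrido, Pérez-Aros and Vilches [6] treat nonseparable Banach spaces under semicontinuity assumptions over a topological base space. These works allow more general integrands than our bilinear one, but they do not decide the statements in the table. Set theory has entered learning theory before, in questions about learning from samples [3, 7]. Here the distribution is known, and the undecidable statement is that calibration implies consistency.

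The main new step is in Theorem 2. A metrizable space is a union of bounded sets indexed by $\mathbb N^{\mathbb N}$. We replace the infima over these sets by continuous functions that depend only on the tail of the index, and then show that countably many of the sets suffice. A reader who wants a concrete case may take $\mathcal X$ to be a Fréchet space with seminorms $\|\cdot\|_n$ and bounded sets $\{x:\|x\|_n\le b(n)\text{ for all }n\}$.

## 2 Notation and Assumptions

Throughout, $(\Omega,\Sigma,P)$ is a probability space, $\mathcal X$ is a real topological vector space, and $\emptyset\ne\mathcal S\subset\mathcal X$. As in [8], the dual $\mathcal X^*$ has the strong topology, generated by the seminorms $p_B(\mu)=\sup_{x\in B}|\langle x,\mu\rangle|$ with $B$ bounded, and $\pi:\Omega\to\mathcal M\subset\mathcal X^*$ is Borel measurable.

For $B\subset\mathcal S$ put $H_B(\mu)=\inf_{s\in B}\langle s,\mu\rangle$, and write $H=H_{\mathcal S}$. These functions are upper semicontinuous. If $B$ is nonempty and bounded, then $H_B$ is finite and
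$$|H_B(\mu)-H_B(\nu)|\le p_B(\mu-\nu).\tag{1}$$

A Borel measurable $f:\Omega\to\mathcal S$ is *admissible* if $\langle f,\pi\rangle$ is measurable. Let $\mathfrak F$ be the set of admissible $f$ for which $R(f)=E[\langle f,\pi\rangle]$ exists in $[-\infty,\infty]$, and let $R^*=\inf_{\mathfrak F}R$. A set $\mathcal D\subset\mathcal S\times\mathcal X^*$ satisfies the *gap condition* if
$$H(\mu)<\inf\{\langle s,\mu\rangle:(s,\mu)\in\mathcal D\}\qquad\text{for every }\mu\in\mathcal M.\tag{2}$$

We say that *transfer holds* if the following is true.

> Whenever $\mathcal D$ satisfies (2), $f_j\in\mathfrak F$, $R(f_j)\to R^*\in\mathbb R$, and $(f_j,\pi)\in\mathcal D$ on a set $A_j\in\Sigma$, we have $P(A_j)\to0$.

If the events $\{(f_j,\pi)\in\mathcal D\}$ are measurable, this is the conclusion of [8, Theorem 1].

For $b,c\in\mathbb N^{\mathbb N}$, write $b\le c$ if $b(k)\le c(k)$ for all $k$, and $b\le^*c$ if this holds for all large $k$. We use three set-theoretic statements, and only where they are named. Each is consistent with ZFC if ZFC is consistent; see [4].

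- **$\mathfrak b=\mathfrak d$.** Equivalently, there is a *scale*: a $\le^*$-increasing transfinite sequence that is $\le^*$-cofinal in $\mathbb N^{\mathbb N}$. This follows from the continuum hypothesis (CH), and also from Martin's axiom.
- **$\operatorname{non}(\mathcal N)<\operatorname{cov}(\mathcal N)$.** The least size of a non-null subset of $[0,1]$ is smaller than the least number of Lebesgue null sets covering $[0,1]$. This holds in the random real model.
- **(L).** There is a family $(b_i)_{i<\aleph_2}$ in $\mathbb N^{\mathbb N}$ such that $\{i:b_i\le c\}$ is countable for every $c$. After adding $\aleph_2$ Cohen reals, those reals form such a family. Indeed, each $c$ belongs to the extension by countably many of them, and the others are unbounded over that extension.

Cardinals are identified with initial ordinals. We also quote the following results.

**Fact A** (see [10]). A Borel image in $\mathbb R$ of a Borel subset of a standard Borel space is analytic. There are continuum many analytic sets in $\mathbb R$, and each uncountable one has the cardinality of the continuum. A standard Borel probability space in which points are null is isomorphic to $[0,1]$ with Lebesgue measure.

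**Fact B** (Ulam [16]). A probability defined on all subsets of a set of cardinality at most $\aleph_2$ is concentrated on a countable set.

**Fact C** (the Kunen line [9]). Under CH there is a topology $\tau$ on $\mathbb R$, finer than the Euclidean one, with two properties. Every point has a countable clopen neighborhood. The Euclidean closure and the $\tau$-closure of any set differ by a countable set. In particular, every $\tau$-open set is Borel in the usual sense.

## 3 Main Results

We first show that near-minimizers can be selected measurably from any bounded set. Transfer therefore holds as soon as countably many bounded sets account for $H(\pi)$. Theorems 2 and 3 produce such sets, and Theorem 4 shows what can happen without them.

The following lemma adapts the well-ordering device of Stone's paracompactness proof [14]. It matters later that only initial segments are assumed equicontinuous.

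**Lemma 1.** *Let $(h_\xi)_{\xi<\lambda}$ be real functions on a topological space such that $\{h_\eta:\eta\le\xi\}$ is equicontinuous for each $\xi$. Fix $r\in\mathbb R$. On the open set $W=\bigcup_\xi\{h_\xi<r\}$ define $\rho(z)=\min\{\xi:h_\xi(z)<r\}$. Then $\rho^{-1}(T)$ is Borel for every $T\subset\lambda$, and $z\mapsto h_{\rho(z)}(z)$ is Borel on $W$.*

*Proof.* For $q<r$ consider the closed sets
$$C_{\xi,q}=\{h_\xi\le q\}\cap\bigcap_{\eta<\xi}\{h_\eta\ge r\}.$$
Given $z\in W$, choose a neighborhood $V\subset\{h_{\rho(z)}<r\}$ of $z$ on which every $h_\eta$ with $\eta\le\rho(z)$ has oscillation less than $r-q$. Then $V$ misses $C_{\xi,q}$ for $\xi>\rho(z)$. It cannot meet both $C_{\eta,q}$ and $C_{\xi,q}$ with $\eta<\xi\le\rho(z)$, because $h_\eta\le q$ on the first set and $h_\eta\ge r$ on the second.

Thus $V$ meets at most one of the sets $C_{\xi,q}$. It follows that $\bigcup_{\xi\in T}C_{\xi,q}$ is relatively closed in $W$ for every $T$. The union of these sets over rational $q<r$ is $\rho^{-1}(T)$. For $T=\lambda$ and fixed $q$, the set is $\{z\in W:h_{\rho(z)}(z)\le q\}$. □

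**Theorem 1.** *Suppose there are nonempty bounded sets $B_n\subset\mathcal S$, $n\in\mathbb N$, such that*
$$H(\pi)=\inf_nH_{B_n}(\pi)\quad\text{almost everywhere}.\tag{3}$$
*Then transfer holds, and $R^*=E[H(\pi)]$ if $R^*$ is finite. Condition (3) is satisfied whenever a countable union of bounded subsets of $\mathcal S$ is dense in $\mathcal S$. In particular, it is satisfied if $\mathcal S$ is separable or if $\mathcal X$ is normed.*

*Proof.* Fix $n$ and a rational $r$, and well-order $B_n$ as $(s_\xi)$. The functions $h_\xi=\langle s_\xi,\cdot\rangle$ are equicontinuous on $\mathcal X^*$. With $\rho$ as in Lemma 1, let $g_{n,r}=s_{\rho(\pi)}$ on $\{H_{B_n}(\pi)<r\}$ and $g_{n,r}=s_0$ elsewhere. By the lemma $g_{n,r}$ is admissible, and its cost is less than $r$ on that event. List all these maps as $g_1,g_2,\dots$. By (3), $\inf_k\langle g_k,\pi\rangle=H(\pi)$ almost everywhere.

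Assume that $R^*$ is finite, and take $g_0\in\mathfrak F$ with integrable cost. Let $u_k(\omega)$ be the first of $g_0(\omega),\dots,g_k(\omega)$ that has least cost at $\omega$. Then $u_k\in\mathfrak F$, and $R(u_k)\downarrow E[H(\pi)]$ by monotone convergence. Since $\langle f,\pi\rangle\ge H(\pi)$ for every $f$, we obtain $R^*=E[H(\pi)]$. Hence $R(f_j)\to R^*$ implies $\langle f_j,\pi\rangle\to H(\pi)$ in $L^1$.

Suppose that $P(A_j)\ge\epsilon>0$ along a subsequence. Pass to a further subsequence along which $\langle f_j,\pi\rangle\to H(\pi)$ almost everywhere. As $P(\limsup A_j)\ge\epsilon$, some point $\omega$ of convergence lies in infinitely many $A_j$. This contradicts (2) at $\mu=\pi(\omega)$.

Finally, if $\bigcup_nB_n$ is dense in $\mathcal S$, then (3) holds because each $\mu$ is continuous. In the separable case use singletons. In the normed case intersect $\mathcal S$ with large balls. □

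For normed $\mathcal X$, the theorem of Marczewski and Sikorski [11] on separable supports would give another proof if there were no real-valued measurable cardinals. Lemma 1 avoids that assumption.

A metrizable space need not contain a dense countable union of bounded sets, but it has a weaker structure. A *bounded resolution* of a set $A$ is a family of bounded sets $(K_b)_{b\in\mathbb N^{\mathbb N}}$ with union $A$ such that $K_b\subset K_c$ whenever $b\le c$. If $\mathcal X$ is metrizable and $(V_n)$ is a base of balanced neighborhoods of $0$, then every $\mathcal S$ has the bounded resolution
$$K_b=\mathcal S\cap\bigcap_n(b(n)+1)V_n.$$
Recall also that a locally convex space is *barrelled* if every finite lower semicontinuous seminorm on it is continuous. The strong dual of a reflexive Fréchet space is barrelled.

**Theorem 2.** *Suppose that $\mathcal X$ is metrizable or, more generally, that a dense subset of $\mathcal S$ has a bounded resolution. Then (3), and hence transfer, holds in each of the following cases:*

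*(a) $\mathcal X^*$ is barrelled;*

*(b) $\mathfrak b=\mathfrak d$;*

*(c) $(\Omega,\Sigma)$ is a standard Borel space.*

The proof uses three classical devices: the exhaustion from Choquet's capacitability theorem, a diagonal argument familiar from spaces with $\mathbb N^{\mathbb N}$-indexed bases [2], and the measure estimate of Banach and Kuratowski [1].

*Proof.* Add a fixed point of $\mathcal S$ to every $K_b$, so that none is empty. Write $H_b=H_{K_b}$ and $p_b=p_{K_b}$, so that $H=\inf_bH_b$. Let $Q$ be the law of $\pi$ on $\mathcal X^*$. It is enough to find, for given rationals $q<r$ and $\epsilon>0$, an index $c$ with
$$Q[H<q,\ H_c\ge r]\le\epsilon.\tag{4}$$
Indeed, let $H'$ be the infimum of the countably many $H_c$ so obtained. Then $H'\ge H$ and $Q[H<q,\ H'\ge r]=0$ for all rationals $q<r$, which gives (3).

*Step 1: a reference sequence.* For a finite sequence $t$ of natural numbers, let
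$$G_t=\bigcup_{c\text{ extends }t}\{H_c<q\}.$$
These sets are open, $G_\emptyset=\{H<q\}$, and $G_t$ is the increasing union over $m$ of the sets $G_{t^\frown m}$. We may therefore choose $a\in\mathbb N^{\mathbb N}$ recursively so that $Q(G_{a|n}\setminus G_{a|(n+1)})<2^{-n-1}\epsilon$ for all $n\geq0$. Here $a|n$ consists of the first $n$ terms of $a$. The set $F=\bigcap_nG_{a|n}$ satisfies
$$Q(\{H<q\}\setminus F)\le\epsilon.\tag{5}$$

*Step 2: passing to tails.* For $b\ge a$, let $b^{[n]}$ agree with $a$ at coordinates $k<n$ and with $b$ at coordinates $k\ge n$. These sequences decrease with $n$ and lie between $a$ and $b$. So the monotone limits
$$h_b=\lim_nH_{b^{[n]}},\qquad\tilde p_b=\lim_np_{b^{[n]}}$$
exist, $H_b\le h_b\le H_a$, and $\tilde p_b\le p_b$ is a continuous seminorm. If $b,c\ge a$ and $b\le^*c$, then $b^{[n]}\le c^{[n]}\le c$ for all large $n$. Together with (1) this gives
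$$h_c\le h_b,\qquad|h_b(\mu)-h_b(\nu)|\le\tilde p_b(\mu-\nu)\le p_c(\mu-\nu).\tag{6}$$
Thus the sets $W_b=\{h_b<r\}$ are open and increase with respect to $\le^*$. Moreover, Lemma 1 applies to $(h_{b_\xi})$ for every $\le^*$-increasing transfinite sequence $(b_\xi)$ above $a$.

We need one diagonal observation.

$(*)$ *If $c_n$ extends $a|n$ for each $n$, there is $b\ge a$ with $c_n\le b^{[n]}$ for all $n$.*

Indeed, take $b(k)=\max\{a(k),c_0(k),\dots,c_k(k)\}$.

Now let $\mu\in F$. For each $n$ there is $c_n$ extending $a|n$ with $H_{c_n}(\mu)<q$. The $b$ given by $(*)$ satisfies $h_b(\mu)\le q<r$. Hence
$$F\subset\bigcup_{b\ge a}W_b.\tag{7}$$
Since $W_c\subset\{H_c<r\}$, (4) will follow from (5) once we find a single $c\ge a$ with $Q(F\setminus W_c)=0$.

*Step 3: cases (a) and (b).* In both cases we construct a $\le^*$-cofinal family $(b_\xi)_{\xi<\lambda}$ above $a$ such that Lemma 1 applies to $(h_{b_\xi})$. In case (b), take a scale and replace each term by its maximum with $a$.

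In case (a), let $\tilde p=\sup_{b\ge a}\tilde p_b$. Suppose that $\tilde p(\mu)=\infty$ for some $\mu$. Since $\tilde p_b\le p_{b^{[n]}}$, for each $n$ there is then a $c_n$ extending $a|n$ with $p_{c_n}(\mu)>n$. By $(*)$, $p_b(\mu)=\infty$ for some $b$, which is impossible because $K_b$ is bounded. So $\tilde p$ is a finite lower semicontinuous seminorm, and is therefore continuous. By (6) the whole family $\{h_b:b\ge a\}$ is equicontinuous, and any well-ordering of $\{b:b\ge a\}$ will do.

Let $W$ and $\rho$ be given by Lemma 1. Cofinality and (7) imply $F\subset W$. For each $k$, the function $\mu\mapsto b_{\rho(\mu)}(k)$ is Borel on $W$, so we can choose $c(k)\ge a(k)$ with
$$Q\{\mu\in W:b_{\rho(\mu)}(k)>c(k)\}<2^{-k}.$$
By the Borel–Cantelli lemma, $b_{\rho(\mu)}\le^*c$ for almost every $\mu\in W$. Each such $\mu$ lies in $W_{b_{\rho(\mu)}}\subset W_c$. Hence $Q(F\setminus W_c)=0$.

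*Step 4: case (c).* We show that some $W_c$ contains $F\cap\pi(\Omega)$, which suffices. Suppose that none does, and construct $b_\xi$ and $\mu_\xi$ for $\xi<\aleph_1$ as follows. At stage $\xi$, choose $c\ge a$ that $\le^*$-dominates the countably many earlier $b_\eta$. Choose $\mu_\xi\in(F\cap\pi(\Omega))\setminus W_c$. By (7) and monotonicity, choose $b_\xi\ge c$ with $\mu_\xi\in W_{b_\xi}$.

The sequence $(b_\xi)$ is $\le^*$-increasing, so Lemma 1 applies, and $\rho(\mu_\xi)=\xi$. Let $\iota:\aleph_1\to\mathbb R$ be injective, with range $Z$. The map $\iota\circ\rho\circ\pi$ takes the Borel set $\pi^{-1}(W)$ onto $Z$, and the preimage of every subset of $Z$ is Borel. So every subset of the uncountable set $Z$ is analytic. By Fact A, $Z$ has the cardinality of the continuum and has only continuum many subsets, a contradiction. □

When nothing is known about $\mathcal S$, a standard argument on unions of null sets still gives a conditional result.

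**Theorem 3.** *Assume $\operatorname{non}(\mathcal N)<\operatorname{cov}(\mathcal N)$. If $(\Omega,\Sigma)$ is standard Borel, then transfer holds for all $\mathcal X$, $\mathcal S$ and $\pi$.*

*Proof.* Fix a rational $r$ and put $U_s=\{\langle s,\pi\rangle<r\}$. Any union of these sets is the preimage of an open set, and so belongs to $\Sigma$. Among countable subsets of $\mathcal S$, choose $C_r$ so that $U=\bigcup_{s\in C_r}U_s$ has maximal probability. Every $U_s\setminus U$ is then null. Well-order $\mathcal S$ as $(s_\xi)_{\xi<\lambda}$, and put
$$Z_\gamma=\bigcup_{\xi<\gamma}(U_{s_\xi}\setminus U)\in\Sigma\qquad(\gamma\le\lambda).$$

Suppose that $P(Z_\gamma)>0$ for some $\gamma$, and take the least one. It is a limit ordinal, and $Z_\gamma$ is a union of $\operatorname{cf}\gamma$ null sets. By Fact A, $Z_\gamma$ with the normalized measure is isomorphic to $[0,1]$. Hence $\operatorname{cf}\gamma\ge\operatorname{cov}(\mathcal N)$, and $Z_\gamma$ has a non-null subset of size $\operatorname{non}(\mathcal N)<\operatorname{cf}\gamma$. That subset lies in some $Z_\xi$ with $\xi<\gamma$, contrary to minimality.

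Thus $\{H(\pi)<r\}\setminus U$ is null for each $r$, and (3) holds with the singletons of $\bigcup_rC_r$. □

We turn to the counterexamples. Their gap is uniform, and an exact minimizer exists.

**Theorem 4.** *In each of the following cases there are $\mathcal S$, $\pi$ and $\mathcal D$ with these properties. The sections $\{\mu:(s,\mu)\in\mathcal D\}$ are open, and the two sides of (2) differ by $1/2$. Some constant $f$ avoids $\mathcal D$ everywhere. The infimum $R^*$ is finite and attained, yet every minimizer $f$ has $P[(f,\pi)\in\mathcal D]=1$.*

*(a) In ZFC, with $\mathcal X$ a Hausdorff locally convex space and a suitable $\Omega$.*

*(b) Under CH, with $\mathcal X$ a Hausdorff locally convex space and $\Omega=[0,1]$, with its Borel sets and Lebesgue measure.*

*(c) Under (L), with $\mathcal X$ a Fréchet space and a suitable $\Omega$.*

*Proof.* In each case we first find a topology $\tau\subset\Sigma$ on $\Omega$ and a cover $(U_i)_{i\in I}$ of $\Omega$ by clopen null sets, with $|I|\le\aleph_2$. In case (b), restrict the topology of Fact C to $[0,1]$ and take a countable clopen neighborhood of each point.

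In cases (a) and (c) we use Dieudonné's measure. For (a), let $\kappa=\aleph_1$ and $\Omega=\kappa$. For (c), let $\kappa=\aleph_2$ and $\Omega=\{\alpha<\kappa:\operatorname{cf}\alpha=\aleph_1\}$. In both cases $\Omega$ is stationary in $\kappa$. Let $\Sigma$ consist of the nonstationary subsets of $\Omega$, which get probability $0$, and their complements in $\Omega$, which get probability $1$. Let $\tau$ be induced by the order topology of $\kappa$. A closed subset of $\kappa$ either is bounded or has nonstationary complement, so $\tau\subset\Sigma$. Take $I=\kappa$ and $U_i=\Omega\cap[0,i]$.

The space $\mathcal X$ will consist of real functions on $I\cup\{*\}$, and we set
$$\langle x,\pi(\omega)\rangle=-\tfrac12x_*-\sum_{i\in I}x_i\mathbf 1_{U_i}(\omega).\tag{8}$$
We choose $\mathcal X$ so that $\pi$ is continuous from $\tau$ to the strong topology, and hence measurable.

In cases (a) and (b), take the finitely supported functions with the finest locally convex topology. Every linear functional is continuous and every bounded set is finite dimensional. So the strong dual is $\mathbb R^{I\cup\{*\}}$ with the product topology, and $\pi$ is continuous because each $U_i$ is clopen.

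In case (c), take $(b_i)$ from (L). After adding $1$ we may assume $b_i\ge1$. Let $\mathcal X$ be the Köthe echelon space of all $x$ with
$$\|x\|_n=|x_*|+\sum_{i\in I}b_i(n)|x_i|<\infty\qquad\text{for every }n\in\mathbb N.$$
This is a Fréchet space, and (8) is bounded in absolute value by $\|x\|_0$. Let $B$ be bounded, say $\|x\|_n\le M_n$ on $B$ with $M_n>0$, and let $\epsilon>0$. By (L) the set
$$J=\{i:b_i(n)\le2^{n+1}M_n/\epsilon\text{ for all }n\}$$
is countable. Each $i\notin J$ violates the inequality for some $n$, so for $x\in B$,
$$\sum_{i\in I\setminus J}|x_i|\le\sum_{n\ge0}\frac{\epsilon}{2^{n+1}M_n}\|x\|_n\le\epsilon.$$
Let $\alpha\in\Omega$. Since $\alpha$ has uncountable cofinality, $J\cap\alpha$ is bounded by some $\gamma<\alpha$. For each $i\in J$, the function $\mathbf 1_{U_i}$ is constant on the neighborhood $\Omega\cap(\gamma,\alpha]$ of $\alpha$. Hence $p_B(\pi(\alpha')-\pi(\alpha))\le\epsilon$ for every $\alpha'$ in that neighborhood. This proves continuity.

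In all three cases let $\mathcal S$ consist of the unit vectors $e_*$ and $e_i$, $i\in I$. Put $\mathcal M=\pi(\Omega)$ and $\mathcal D=\{e_*\}\times\mathcal X^*$. Each section of $\mathcal D$ is empty or the whole space, and each constant $e_i$ avoids $\mathcal D$. Since the $U_i$ cover $\Omega$, the left side of (2) is $-1$. The right side is $-1/2$.

The coordinates are continuous, so $\mathcal S$ is discrete. The law of any $f\in\mathfrak F$ is therefore defined on all subsets of $\mathcal S$, and by Fact B it is concentrated on a countable set. Each $U_i$ is null, so $\langle f,\pi\rangle=0$ almost everywhere on $\{f\ne e_*\}$. Thus $R(f)=-\frac12P[f=e_*]$, and the minimizers are exactly the $f\in\mathfrak F$ that equal $e_*$ almost everywhere. □

In (a) and (b) one can also take $\mathcal X=\ell^1(I\cup\{*\})$, and then $\pi$ is weak* continuous. So the strong measurability assumed in [8] cannot be weakened to weak* Borel measurability in Theorem 1, even for bounded subsets of Banach spaces.

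Comparing Theorem 2(b) with Theorem 4(c), and Theorem 3 with Theorem 4(b), proves the remaining entries of the table.

**Theorem 5.** *If ZFC is consistent, neither of the following statements can be proved or refuted in ZFC.*

*(i) Transfer holds whenever $\mathcal X$ is metrizable.*

*(ii) Transfer holds whenever $(\Omega,\Sigma)$ is standard Borel.*

*This remains so if (i) is restricted to Fréchet spaces, (ii) to Lebesgue measure on $[0,1]$, and both to sets $\mathcal D$ with open sections and a uniform gap.*

## 4 Applications

The applications in [8] take $\mathcal X=C_0(\mathcal Y)$ with $\mathcal Y$ σ-compact. Theorem 1 removes both restrictions.

Let $(\mathcal Y,L)$ be any metric space. Let $\mathcal X$ be any normed space of bounded Borel functions on $\mathcal Y$ whose norm dominates the supremum norm. Let $\mathcal M$ be a set of Borel probabilities separated by $\mathcal X$, regarded as a subset of $\mathcal X^*$. Fix a decoding map $\mathcal T:\mathcal S\to\mathcal Y$ and, for each $\mu\in\mathcal M$, a nonempty set $\mathcal T^*\mu\subset\mathcal Y$ of correct decisions. Assume that for all $\mu\in\mathcal M$ and $\epsilon>0$,
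$$H(\mu)<\inf\Big\{\int s\,d\mu:\ s\in\mathcal S,\ L(\mathcal Ts,\mathcal T^*\mu)>\epsilon\Big\}.\tag{9}$$
Applying Theorem 1 for each $\epsilon$ gives the following.

**Corollary 1.** *If $f_j\in\mathfrak F$, $R(f_j)\to R^*\in\mathbb R$, and the distances $L(\mathcal Tf_j,\mathcal T^*\pi)$ are measurable, then these distances tend to $0$ in probability.*

The next two sections illustrate the wider scope with familiar costs that fall outside the setting of [8]. Their calibration inequalities are classical.

## 5 Classification

Give $\mathcal Y$ the zero-one metric and take $\mathcal X=\ell^\infty(\mathcal Y)$. Let $\mathcal M$ consist of probability vectors in $\ell^1(\mathcal Y)$, and let $\mathcal T^*\mu$ be the set of modes of $\mu$. Corollary 1 now covers every family of bounded costs satisfying (9), for any number of classes. For countable $\mathcal Y$, measurability of $\pi$ just means measurability of its coordinates.

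**Example:** Let $\mathcal Y=\mathbb N$, fix a strictly positive probability vector $w$, and let $\mathcal M=\{\mu:\mathrm{KL}(\mu\|w)<\infty\}$. Consider the logistic costs
$$s_u(y)=\log\sum_kw_ke^{u_k}-u_y,\qquad u\in\ell^\infty.$$
They form a nonseparable set, since $s_u(0)-s_u(y)=u_y-u_0$. Let $\mathcal Ts_u$ be the first mode of the probability vector $q_u=we^{-s_u}$. The Donsker–Varadhan formula gives $H(\mu)=-\mathrm{KL}(\mu\|w)$, so $\langle s_u,\mu\rangle-H(\mu)=\mathrm{KL}(\mu\|q_u)$.

Let $\gamma>0$ be the difference between the two largest distinct entries of $\mu$. If $\mathcal Ts_u$ is not a mode of $\mu$, then $\|\mu-q_u\|_1\ge\gamma$. By Pinsker's inequality, (9) holds with a gap of at least $\gamma^2/2$. □

## 6 Regression Analysis in Hilbert Space

Let $\mathcal Y$ be a closed bounded convex subset of a real Hilbert space of any dimension, with the norm distance. Let $\mathcal X$ be the Lipschitz functions on $\mathcal Y$, normed by the supremum norm plus the Lipschitz constant. Let $\mathcal M$ consist of all Borel probabilities, and let $\mathcal T^*\mu=\{m(\mu)\}$, where $m(\mu)\in\mathcal Y$ is the weak mean.

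This $\mathcal X$ is nonseparable even for $\mathcal Y=[0,1]$. Its advantage is that $\|\delta_y-\delta_z\|_{\mathcal X^*}\le\|y-z\|$, so every noiseless model $\pi(\omega)=\delta_{g(\omega)}$ with $g$ Borel is measurable. For the total variation norm used in [8], even $\omega\mapsto\delta_\omega$ on $[0,1]$ is not measurable.

**Example:** Let $\Phi$ be differentiable and satisfy
$$\Phi(y)\ge\Phi(z)+(\nabla\Phi(z),y-z)+\tfrac12\|y-z\|^2\qquad(y,z\in\mathcal Y).$$
Let $\mathcal S$ consist of the Bregman costs $s_z(y)=-\Phi(z)-(\nabla\Phi(z),y-z)$, $z\in\mathcal Y$. The point $z$ is the only zero of $s_z+\Phi$, so we may define $\mathcal Ts_z=z$. We have
$$\langle s_z,\mu\rangle\ge-\Phi(m(\mu))+\tfrac12\|z-m(\mu)\|^2,$$
with equality at $z=m(\mu)$. Hence (9) holds, and Corollary 1 gives convergence to the conditional mean. □

## 7 Conclusion

The gap condition implies consistency without separability in all normed spaces and all metrizable spaces with barrelled strong dual. Over standard Borel objects it does so in all metrizable spaces. In this last result, dropping either the standard Borel assumption or metrizability gives a statement independent of ZFC, and dropping both gives a false one. We have not identified set-theoretic principles exactly equivalent to the two statements of Theorem 5.
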